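# Sharp Estimation Limits in Autoregressive Processes with Compressive Measurements, up to the Unit Root

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the minimax error for estimating the rank-$r$ transition matrix of an $n$-dimensional vector autoregressive (VAR) process from $T$ random $m$-dimensional projections of its state. Rao, Javidi, Eldar and Goldsmith proved a lower bound of order $(n/m)\sqrt{nr/T}$ for both compressive measurements and subsampling. We find the factor that replaces $n/m$ at every stability margin, including margin zero. At the stability boundary it is $n/m+(r/m)^2$ for compressive measurements and $(n/m)^{3/2}(1+r/m)^{1/2}$ for subsampling. Our bounds match up to constants once the error is below an inverse polylogarithm, and up to a logarithmic factor for every $T$.**

***Index Terms*—system identification, autoregressive processes, compressive measurements, marginal stability, minimax theory.**

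## I. Introduction

A VAR process describes a state $x_t\in\mathbf R^n$ through the recursion

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\rm iid}{\sim}\mathcal N(0,Q),\qquad x_0=0. \tag{1}$$

In a large sensor network, only $m\ll n$ linear measurements of the state may be affordable at each step. These can be randomly chosen coordinates or random linear combinations. The task is to learn $A$ from one such record.

When the whole state is visible, slowly decaying modes do not obstruct learning [6]. With partial measurements, they accumulate variance that can hide the other modes. They are also predictable, so part of that variance can be filtered out. This paper determines the balance between the two effects.

### A. Contribution

Rao, Javidi, Eldar and Goldsmith [1, Theorem 2] proved the Frobenius lower bound $(n/m)\sqrt{nr/T}$ for rank-$r$ matrices. Their upper bound loses a logarithm and diverges as $\|A\|_2\to1$. We show that the minimax rate over $\|A\|_2\le\rho$ is $\Xi\sqrt{nr/T}$, with $\Xi$ given in (2). This has three consequences.

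1. For compressive measurements, the bound of [1] is sharp uniformly in $\rho$ exactly when $r=\mathcal O(\sqrt{nm})$. For larger ranks, it is too small at $\rho=1$ by a factor $r^2/(nm)$.
2. The two measurement schemes have different rates. The error under subsampling can be larger by a factor $(n/m)^{3/4}$.
3. The rate contains no logarithm and stays finite at $\rho=1$.

We also strengthen the sparse lower bound of [1, Theorem 2], by a factor as large as $(n/m)\sqrt{\log(en/s)}$.

### B. Related Work

Covariance-based identification from subsampled states was studied in [2]. Jalali and Willett [3] and Dalle and De Castro [4] treated sparse transition matrices. The upper bound in [4] contains $(1-\|A\|_2)^{-2}$ and its lower bound contains $(1-\rho)^{3/2}$, so the two separate at the boundary. Ruwanpathirana, Tyagi and Wang [5] treat convex constraints under sampling with probability $p$, with error prefactor $p^{-2}(\sum_j\|A^j\|_2)^3$.

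For fully observed states, low-rank rates appear in [7] and bounds without mixing in [6]. Jadbabaie, Mania, Shah and Sra [8] consider one noisy Gaussian measurement per step. Their bound diverges at the boundary, and they ask whether less stable systems are easier to learn. In our noiseless model, the worst-case error first grows with $\rho$ and then levels off. Several of these works assume only a bound on the spectral radius. Like [1], we bound the operator norm.

Our estimator combines the classical prediction-error method [9] with correlations of Kalman innovations, an idea going back to Mehra [10]. Prefiltering for marginally stable systems with a fixed observation matrix appears in [11]. The debiasing maps come from [12], [13], and the variational argument in Appendix B follows Zhivotovskiy [14].

Section II gives the model, Section III the lower bounds, and Section IV the estimator. Three lemmas are proved in the appendices.

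**Notation.** The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The sum of the $j$ largest singular values is $\|\cdot\|_{(j)}$. A contraction is a matrix of operator norm at most one. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants, except in Section IV and the appendices, where they may depend on the noise bound $\kappa$.

## II. Problem Description

We observe $\Psi_t$ and $z_t=\Psi_tx_t$ for $1\le t\le T$. The $\Psi_t$ are iid orthogonal projections of rank $m$, independent of the noise. We consider the two schemes of [1].

1) *Compressive measurements* (C): the range of $\Psi_t$ is a uniformly random subspace, and $1\le m\le n$.

2) *Subsampling* (S): $\Psi_t$ keeps a uniformly random set of $m$ coordinates, and $2\le m\le n$.

Assume $n\ge150$ and $T\ge2$. For $1\le r\le n$ and $\rho\in[1/2,1]$, let

$$\mathcal A(r,\rho)=\{A:\operatorname{rank}A\le r,\ \|A\|_2\le\rho\}.$$

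Put $p=m/n$, $\tau=1/(1-\rho)\in[2,\infty]$, $\nu=\min(\tau,n/m)$ and $\ell=\log(nT)$. Define

$$\Xi=\begin{cases}\dfrac nm+\dfrac rm\min\Big(\tau,\dfrac rm\Big)&\text{in (C)},\\[3mm]\dfrac nm\sqrt{\nu+\dfrac{r\nu^2}{n}}&\text{in (S)},\end{cases}\qquad\qquad \varepsilon=\Xi\sqrt{\frac nT}. \tag{2}$$

In both cases $\Xi\ge1/p\ge\nu\ge1$.

## III. Fundamental Bounds on the Estimation Error

In this section $Q=I$ is known to the estimator.

**Theorem 1.** *In (C) with $r\ge1$, and in (S) with $r\ge3$,*

$$\inf_{\hat A}\sup_{A\in\mathcal A(r,\rho)}\mathbb P_A\Big(\|\hat A-A\|_F\ge c\sqrt r\min(1,\varepsilon)\Big)\ge\frac12 .$$

*The same holds for the event $\|\hat A-A\|_2\ge c\min(1,\varepsilon)$.*

The factor $\Xi$ stops changing once $\tau\ge n/m$. Hence the bound for $\rho=1$ also holds over the strictly stable matrices considered in [1].

**Theorem 2.** *Let $6\le s\le n$. Let $\mathcal S$ consist of the matrices with $\|A\|_2\le\rho$ and at most $s$ nonzero entries in each row and column. In both (C) and (S),*

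$$\inf_{\hat A}\sup_{A\in\mathcal S}\mathbb P_A\bigg(\|\hat A-A\|_2\ge c\min\Big\{1,\ \frac{n\nu}{m}\sqrt{\frac{s\log(en/s)}T}\Big\}\bigg)\ge\frac12 .$$

The corresponding bound in [1] is $(n/m)\sqrt{s/T}$.

### Proofs

As in [1], we reduce estimation to testing [15]. Our hypotheses share a slow component $A_0$, which masks a small unknown component.

Let $U$ and $G$ have orthonormal columns, with $k$ columns in $G$. Let $\mathcal W$ be a subspace of dimension $N$, and assume that $\mathcal W$ and the ranges of $U$ and $G$ are mutually orthogonal. For an orthogonal matrix $O$, and for $W$ with $k$ orthonormal columns in $\mathcal W$, set

$$A_0=\rho UOU^\intercal,\qquad A_W=A_0+\delta GW^\intercal,\qquad\delta\le1/16 .$$

Then $\|A_W\|_2\le\rho$. The matrix $O$ may be drawn at random, independently of everything else, and revealed to the estimator.

Write $\Psi_t=M_t^\intercal M_t$, where $M_t$ has $m$ orthonormal rows. Let $K_0$ be the covariance of $(M_tx_t)_{t\le T}$ under $A_0$, given $O$ and the $M_t$. The linear map from states to noises has norm at most 2, so $K_0\succeq I/4$.

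**Lemma 1.** *Let $\mathcal P$ be a finite family of such matrices $W$, with pairwise Frobenius distances $\gtrsim\sqrt k$ and $\log|\mathcal P|\ge\max(3,ckh)$, where $h\ge1$. Suppose $K_0\succeq\operatorname{diag}(\Lambda_1,\dots,\Lambda_T)\succeq cI$. Suppose also that, for some $L\le1/p$ and $\chi>0$,*

$$\mathbb E\big\|\Lambda_{t+1}^{-1/2}M_{t+1}GW^\intercal M_t^\intercal\Lambda_t^{-1/2}\big\|_F^2\lesssim k/\chi^2\qquad(L\le t<T,\ W\in\mathcal P). \tag{3}$$

*Take $\delta=c_0\min(1,\chi\sqrt{h/T})$ with $c_0$ small. Then every estimator has Frobenius error $\gtrsim\delta\sqrt k$ with probability at least $1/2$ at some $A_W$. The same holds for operator error $\gtrsim\delta$.*

*Proof.* Let $x^0$ be the process with matrix $A_0$. Since $A_W^j=A_0^j$ for $j\ge2$, we have $x_t=x_t^0+\delta GW^\intercal w_{t-2}$ for $t\ge2$. The covariance of the observations is therefore $K_*+F_W$, where

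$$K_*=K_0+\delta^2\operatorname{diag}\big(\mathbf 1(t\ge2)M_tGG^\intercal M_t^\intercal\big)$$

does not depend on $W$. The only nonzero blocks of $F_W$ are $\delta M_{t+1}GW^\intercal M_t^\intercal$ in position $(t+1,t)$ and their transposes.

The eigenvalues $\mu_i$ of $K_*^{-1/2}F_WK_*^{-1/2}$ satisfy $|\mu_i|\le8\delta\le1/2$. Thus the conditional KL divergence to $\mathcal N(0,K_*)$ is

$$\tfrac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le\tfrac12\operatorname{tr}(K_*^{-1}F_WK_*^{-1}F_W).$$

Replacing each $K_*^{-1}$ in turn by $\operatorname{diag}(\Lambda_t^{-1})$ can only increase this trace. Use (3) for $t\ge L$, and $\mathbb E\|M_{t+1}GW^\intercal M_t^\intercal\|_F^2=p^2k$ for $t<L$. The expected divergence is at most

$$C\delta^2k(T/\chi^2+Lp^2)\le Cc_0^2kh\le\tfrac14\log|\mathcal P|.$$

This bounds the mutual information between a uniform $W\in\mathcal P$ and the data. By Fano's inequality, every test errs with probability at least $3/4-(\log2)/3>1/2$. Finally, distinct hypotheses differ by a matrix of rank at most $k$ and Frobenius norm $\gtrsim\delta\sqrt k$, hence of operator norm $\gtrsim\delta$. ∎

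If $N\ge2k$, there is a family with $h=N$. To see this, draw $W$ uniformly. If $\|W-W_0\|_F\le\eta\sqrt k$, at least $k/2$ columns lie within $2\eta$ of the corresponding columns of $W_0$. Given its predecessors, each column is uniform on a sphere of dimension at least $N-k$. The probability is therefore at most $2^k(C\eta)^{k(N-k)/2}\le e^{-4kN}$ for a small constant $\eta$. A maximal $\eta\sqrt k$-separated family has at least $e^{4kN}$ members.

It remains to find large $\Lambda_t$. For $y=(y_t)_{t\le T}$, extended by zero after $T$, put

$$\lambda_j=\sum_{t\ge j}(\rho O^\intercal)^{t-j}U^\intercal M_t^\intercal y_t .$$

This is the coefficient of $U^\intercal w_{j-1}$ in $\sum_ty_t^\intercal M_tx_t^0$. Consequently

$$y^\intercal K_0y\ge\sum_{j\ge1}\|\lambda_j\|^2,\qquad \lambda_j-(\rho O^\intercal)^b\lambda_{j+b}=\sum_{t=j}^{j+b-1}(\rho O^\intercal)^{t-j}U^\intercal M_t^\intercal y_t . \tag{4}$$

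We use window lengths $b\le\tau$, for which $\rho^b\ge1/4$.

**1) Compressive measurements.** Let $O=I$ and let $U$ have $u$ columns. We claim that (3) holds with

$$\chi\asymp\frac nm+\frac um\min\Big(\tau,\frac um\Big). \tag{5}$$

The choice $\Lambda_t=I/4$, $L=1$ gives $\chi=n/m$, which suffices if $u<64m$. Otherwise let $L=\lfloor\min(\tau,u/(2m))\rfloor\ge2$. We show that $\chi=uL/m$ is also available.

Write $M_t=(Z_tZ_t^\intercal)^{-1/2}Z_t$, with independent standard Gaussian $m\times n$ matrices $Z_t$, $t\ge1$. Let $\omega_j$ be the smallest squared singular value of the standard Gaussian $u\times mL$ matrix $[U^\intercal Z_j^\intercal,\dots,U^\intercal Z_{j+L-1}^\intercal]$. By [16, Proposition A.3], with $v=u-mL+1$,

$$\mathbb P(\omega_j^{-1/2}\ge x)\le\big(e\sqrt u/(vx)\big)^{v}.$$

Since $v\ge u/2\ge32$, this gives $\|\omega_j^{-1}\|_{L^8}\lesssim1/u$. Applying (4) with $b=L$ and summing over $j$,

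$$4\,y^\intercal K_0y\ge\frac1{16}\sum_{j\ge1}\omega_j\sum_{t=j}^{j+L-1}\frac{\|y_t\|^2}{\|Z_t\|_2^2}.$$

We may therefore take $\Lambda_t=cI$ for $t<L$, and

$$\Lambda_t=c\Big(1+\|Z_t\|_2^{-2}\sum_{j=t-L+1}^t\omega_j\Big)I\qquad(t\ge L).$$

We have $(\sum_j\omega_j)^{-1}\le L^{-2}\sum_j\omega_j^{-1}$, and $\|Z_t\|_2^2$ has $L^8$ norm $\lesssim n$. Hence $\|\Lambda_t^{-1}\|_2$ has $L^4$ norm $\lesssim n/(uL)$.

For independent uniform unit vectors $a,a'$, we have $\mathbb E(a^\intercal GW^\intercal a')^4\le9k^2/n^4$. Summing over $m^2$ entries shows that $\|M_{t+1}GW^\intercal M_t^\intercal\|_F^2$ has $L^2$ norm at most $3p^2k$. Hölder's inequality gives (3) with $\chi=uL/m$, proving (5).

Take $u=\lfloor r/8\rfloor$, $k=\lceil r/8\rceil$ and $h=N=n-u-k$. Then $\operatorname{rank}A_W\le r$ and $\chi\asymp\Xi$. Lemma 1 proves Theorem 1 in (C).

**2) Subsampling.** Let $L=\lfloor\nu\rfloor$ and choose $q$ disjoint triples of coordinates. Let $g_1,\dots,g_q$ be their normalized indicator vectors. Within triple $i$, let $A_0$ annihilate $g_i$ and act on the orthogonal plane as $\rho$ times a rotation. The $q$ rotation angles are independent and uniform. The three coordinate vectors of a triple project onto its plane as vectors $v_1,v_2,v_3$ of length $\sqrt{2/3}$, at mutual angles $2\pi/3$.

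The lower bound in (4) splits over triples, so fix one triple. Call a pair $o=(i,t)$ of a coordinate and a time a *cell*, and let $I_o$ indicate that it is observed. For another cell $o'=(i',t')$ of the triple, put $d_{o'}=1+|t-t'|$. Let $\phi_{o'}$ be the angle between $(O^\intercal)^tv_i$ and $(O^\intercal)^{t'}v_{i'}$. This angle is uniform if $t\ne t'$ and equals $2\pi/3$ otherwise. Hence $\mathbb E|\sin\phi_{o'}|^{-2/3}\le C$.

Fix an observed $o$ with $t\ge L$. List the time distances from $o$ to the other observed cells of the triple, together with two copies of $L$. Let $b_1\le b_2$ be the two smallest entries. Let $\phi$ be the angle to a nearest observed cell if $b_1<L$, and $\pi/2$ otherwise.

For $j\in(t-b,t]$, the window $[j,j+b)$ contains only the observation $o$ if $b=b_1$. If $b=b_2$, it contains at most $o$ and its nearest neighbor. In that case, project the second identity of (4) orthogonally to the neighbor's direction. Summing over $j$ gives

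$$\sum_{t-b_2<j\le t+b_2}\|\lambda_j\|^2\gtrsim\max(b_1,b_2\sin^2\phi)\,y_o^2 .$$

Each $j$ lies in at most four of these intervals. Otherwise three of their observations would all have times $\ge j$, or all have times $<j$. The farthest would then have two neighbors at distance less than its $b_2$, which is impossible.

We may thus take $\Lambda_t$ diagonal, with entries $\Lambda_o=c(1+\max(b_1,b_2\sin^2\phi))$ at these cells and $c$ elsewhere. Since $\Lambda_o\gtrsim(1+b_1)^{2/3}((1+b_2)\sin^2\phi)^{1/3}$,

$$\Lambda_o^{-1}\lesssim\frac1L+\sum_{o'}\frac{I_{o'}}{d_{o'}^{2/3}|\sin\phi_{o'}|^{2/3}}\Big(L^{-1/3}+\sum_{o''\ne o'}\frac{I_{o''}}{d_{o''}^{1/3}}\Big). \tag{6}$$

The sums run over cells of the triple other than $o$, at time distance less than $L$.

Any $j$ distinct cells are all observed with probability at most $p^j$. Replace each indicator in (6) by $p$ and average over the angle. The result is $\lesssim1/L+p+p^2L\lesssim1/L$. Different triples involve disjoint cells and independent angles. So, for $o$ in a triple and both cells at times $\ge L$,

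$$\mathbb E\frac{I_oI_{\tilde o}}{\Lambda_o\Lambda_{\tilde o}}\lesssim\begin{cases}p^2/L&\text{if $\tilde o$ is outside all triples},\\ p^2/L^2&\text{if $\tilde o$ is in another triple}.\end{cases} \tag{7}$$

The left side of (3) sums such expectations with weights $(GW^\intercal)_{ij}^2$, whose total is $k$. Take $q=\min(\lfloor r/3\rfloor,\lfloor n/6\rfloor)\asymp r$. We use two constructions, both of rank at most $3q\le r$.

- Let $G=[g_1,\dots,g_q]$, and let $\mathcal W$ be spanned by the coordinates outside the triples. Then $k\asymp r$, $h\asymp n$ and $\chi=\sqrt L/p$.
- If $q\ge3$, let $k=\lfloor q/3\rfloor$, $G=[g_1,\dots,g_k]$ and $\mathcal W=\operatorname{span}(g_{k+1},\dots,g_q)$. Then $k\asymp h\asymp r$ and $\chi=L/p$.

The larger value of $\chi\sqrt h$ has order $p^{-1}\sqrt{n\nu+r\nu^2}=\Xi\sqrt n$. If $q<3$, then $r\le8$, and the first construction suffices because $\nu\le n$. This proves Theorem 1. ∎

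**3) Sparse transition matrices.** Take $k=1$. In (C), let $U$ consist of $\lfloor n/8\rfloor$ coordinate vectors, let $G$ be another, and use the remaining ones as a basis of $\mathcal W$. In (S), take $q=\lfloor n/6\rfloor$, $G=g_1$, and the basis $g_2,\dots,g_q$. By (5) and (7), $\chi\asymp\nu/p$ in both cases.

Let $s'=\min(\lfloor s/6\rfloor,\lfloor N/4\rfloor)\asymp s$. By [17, Lemma 4.10], there are $\exp(cs'\log(N/s'))$ binary vectors of length $N$ and weight $s'$ with pairwise Hamming distances at least $s'/2$. Normalize them and use them as coefficients in the chosen basis. If there are fewer than $N$, use the basis itself, so that $\log|\mathcal P|\ge3$. Every $A_W$ lies in $\mathcal S$, and Lemma 1 with $h=s\log(en/s)$ proves Theorem 2. ∎

## IV. Achievable Error Bounds

Now let $I\preceq Q\preceq\kappa I$, with $\kappa$ known. Put $r_*=r$ if $Q$ is known and $r_*=n$ otherwise, and set

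$$\zeta=\ell^3r_*\varepsilon^2 .$$

The estimator subtracts the predictable part of the state and then solves a Yule–Walker equation for the residuals.

We first define a self-adjoint linear map $\mathcal L$ with $\mathbb E\,\mathcal L(\Psi Y\Psi)=Y$ for symmetric $Y$. In (S), it divides diagonal entries by $p$ and the others by $p_2=m(m-1)/(n(n-1))\ge p^2/2$. In (C), rotation invariance gives

$$\mathbb E\,\Psi Y\Psi=\alpha Y+\beta\operatorname{tr}(Y)I,\qquad\beta=\frac{m(n-m)}{n(n+2)(n-1)},\quad\alpha=p-n\beta\in[p^2,2p^2]. \tag{8}$$

The coefficients follow by taking traces and using $\mathbb E\Psi_{11}^2=m(m+2)/(n(n+2))$. Set $\mathcal L(Y)=(Y-(\beta/p)\operatorname{tr}(Y)I)/\alpha$. Both $\operatorname{diag}(Y)$ and $\operatorname{tr}(Y)I/n$ are averages of orthogonal conjugates of $Y$. So in both models, for every unitarily invariant norm,

$$\|\mathcal L(Y)\|\le4p^{-2}\|Y\|. \tag{9}$$

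Let $\mathcal F_t$ be generated by the data up to time $t$, and let $\mathcal T$ be the set of odd $t<T$. Fix a Frobenius $(c/T)$-net $\Theta$ inside the set of admissible pairs $(A,Q)$. Writing $A=XY^\intercal$ with $n\times r$ contractions $X,Y$ shows that we can have $\log|\Theta|\lesssim nr_*\ell$.

For $\vartheta=(B,Q')\in\Theta$, let $\mu_t^\vartheta=\mathbb E_\vartheta[x_t\mid\mathcal F_{t-1}]$ be the Kalman prediction. For $t\in\mathcal T$, define

$$u_t^\vartheta=z_t-\Psi_t\mu_t^\vartheta,\qquad v_t^\vartheta=z_{t+1}-\Psi_{t+1}B\mu_t^\vartheta,$$

$$S_0^\vartheta=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathcal L(u_t^\vartheta u_t^{\vartheta\intercal}),\qquad S_1^\vartheta=\frac1{p^2|\mathcal T|}\sum_{t\in\mathcal T}v_t^\vartheta u_t^{\vartheta\intercal}.$$

For a large constant $C_1$, let

$$\mathcal K=\{Y_1+Y_2:\ \|Y_1\|_2\le C_1\varepsilon,\ \|Y_2\|_{(2r)}\le C_1\zeta\}.$$

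The estimator has two steps.

1. Choose $\hat\vartheta\in\Theta$ minimizing $\sum_{t\in\mathcal T}(\|u_t^\vartheta\|^2+\|v_t^\vartheta\|^2)$.
2. Return any transition matrix $\hat A$ in the net with $S_1^{\hat\vartheta}-\hat AS_0^{\hat\vartheta}\in2\mathcal K$. Return $0$ if there is none.

**Theorem 3.** *In both (C) and (S), for every $A\in\mathcal A(r,\rho)$ and every admissible $Q$, with probability at least $0.9$,*

$$\|\hat A-A\|_F\lesssim\sqrt r\,\varepsilon+\min(\zeta,\sqrt\zeta),\qquad\|\hat A-A\|_2\lesssim\varepsilon+\zeta .$$

Define the minimax error as the smallest error that can be guaranteed over $\mathcal A(r,\rho)$ with probability $0.9$. Theorems 1 and 3, with the trivial bound $\|\hat A-A\|_F\le2\sqrt r$, give the following.

**Corollary.** *Let $Q=I$, and let $r\ge3$ in (S). If $T\ge\ell^6nr\,\Xi^2$, the minimax Frobenius error is*

$$\asymp\ \Xi\sqrt{nr/T}.$$

*For every $T$, it is $\min(\sqrt r,\Xi\sqrt{nr/T})$ up to a factor $C\ell^{3/2}$. If $T\ge\ell^6nr^2\Xi^2$, the minimax operator error is $\asymp\Xi\sqrt{n/T}$.*

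Both sharp rates persist for unknown $Q$ when $T\ge\ell^6n^3\Xi^2$. Table I lists the main regimes.

| Regime | Compressive measurements | Subsampling |
|---|---|---|
| $\tau=\mathcal O(1)$ | $n/m$ | $n/m$ |
| $\rho=1,\ r\le m$ | $n/m$ | $(n/m)^{3/2}$ |
| $\rho=1,\ m\le r\le\sqrt{nm}$ | $n/m$ | $(n/m)^{3/2}(r/m)^{1/2}$ |
| $\rho=1,\ r\ge\sqrt{nm}$ | $(r/m)^2$ | $(n/m)^{3/2}(r/m)^{1/2}$ |
| $r=n$ | $(n/m)\min(\tau,n/m)$ | $(n/m)\min(\tau,n/m)$ |

TABLE I: Order of $\Xi$. The lower bound of [1] has $n/m$ in every entry.

### Proof of Theorem 3

If $\varepsilon\ge1$, the claim is trivial. So assume $T\ge n\Xi^2\ge n\nu$.

We may also assume $(A,Q)\in\Theta$. Indeed, $\mathbb Ex_tx_t^\intercal\preceq\kappa tI$. By the chain rule, the KL divergence between the state laws at $(A,Q)$ and at a nearest net point $(A',Q')$ is at most

$$\kappa T^2\|A-A'\|_F^2+T\|Q-Q'\|_F^2.$$

For a small mesh constant, Pinsker's inequality bounds their total variation distance by $0.01$. Moving to the net therefore costs $0.01$ in probability and $c/T\le\varepsilon$ in error.

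Drop the superscript $\vartheta$ at the true parameter. Put $e_t=x_t-\mu_t$ and $f_t=Ae_t+w_t$, so that $u_t=\Psi_te_t$ and $v_t=\Psi_{t+1}f_t$. Given $\mathcal F_{t-1}$, the pair $(e_t,f_t)$ is centered Gaussian and independent of $(\Psi_t,\Psi_{t+1})$.

Let $P_t$ be the conditional covariance of $e_t$. It depends only on earlier projections, and $P_t-Q$ is positive semidefinite with range inside that of $A$. Define

$$\bar P=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}P_t\succeq I,\qquad R_t=P_t+AP_tA^\intercal+Q,$$

$$(D_t,\,d)=\begin{cases}\big(R_t+m^{-1}\operatorname{tr}(R_t)I,\ \ n\big)&\text{in (C)},\\ \big(R_t+p^{-1}\operatorname{diag}(R_t),\ \ n/\nu+r\big)&\text{in (S)}.\end{cases}$$

Let $\mathcal G_t$ be generated by $\mathcal F_{t-1},\Psi_t,\Psi_{t+1}$, and put $\sigma^2=C\ell^2p^2\Xi^2$. Let $\mathcal E_t\in\mathcal G_t$ be the event that $\|R_t\|_2\le\sigma^2/p^2$ and the covariance of $(u_t,v_t)$ given $\mathcal G_t$ is at most $\sigma^2I$. Set $\mathcal E=\bigcap_{t\in\mathcal T}\mathcal E_t$.

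**Lemma 2.** *With probability at least $0.98$, the event $\mathcal E$ holds and*

$$\sup_{\|a\|=1}\sum_{t\in\mathcal T}\Big(a^\intercal D_ta+\frac{\operatorname{tr}D_t}d\Big)^2\lesssim\frac{Tn\,\Xi^2}d . \tag{10}$$

**Lemma 3.** *Outside an event of probability $0.02$, $\mathcal E$ and (10) imply*

$$\|S_0-\bar P\|_2+\|S_1-A\bar P\|_2\lesssim\varepsilon+\ell^2\varepsilon^2.$$

**Lemma 4.** *Outside an event of probability $0.01$, $\mathcal E$ implies $\|S_j^{\hat\vartheta}-S_j\|_{(2r)}\lesssim\zeta$ for $j=0,1$.*

Since $r\ell^2\varepsilon^2\le\zeta$, the lemmas place $S_0^{\hat\vartheta}-\bar P$ and $S_1^{\hat\vartheta}-A\bar P$ in $\mathcal K$ with probability at least $0.95$. The set $\mathcal K$ is convex, symmetric and closed under multiplication by contractions. Hence

$$S_1^{\hat\vartheta}-BS_0^{\hat\vartheta}-(A-B)\bar P\in2\mathcal K$$

for every contraction $B$. In particular, $A$ is feasible in step 2, and $\Delta=\hat A-A$ satisfies $\Delta\bar P\in4\mathcal K$. As $\bar P\succeq I$, this proves the operator bound.

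Since $\Delta$ has rank at most $2r$, von Neumann's trace inequality gives

$$\|\Delta\|_F^2\le\langle\Delta\bar P,\Delta\rangle\le4C_1\big(\varepsilon\sqrt{2r}\,\|\Delta\|_F+\zeta\|\Delta\|_2\big).$$

The Frobenius bound follows from $\|\Delta\|_2\le\min(2,\|\Delta\|_F)$. ∎

## V. Conclusion

We determined the minimax rate for low-rank transition matrices under both measurement schemes of [1], uniformly up to the stability boundary. Compressive measurements incur no worst-case penalty from slow modes until the rank exceeds $\sqrt{nm}$. Subsampling incurs one already at rank three.

Three questions remain. Our estimator searches an exponentially large net, and we do not give an efficient version. A factor $\ell^{3/2}$ separates the bounds for short records. Finally, we have not proved a matching upper bound for Theorem 2 when $s\ll n$.

## Appendix A: Proof of Lemma 2

Given the projections, $P_t$ is dominated by the error covariance of any linear predictor. We compare with two predictors. Constants are chosen so that each of the five exceptional events below has probability at most $0.004$.

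**A predictor for both models.** Let $\tilde x_1=0$ and $\tilde x_{t+1}=A(z_t+(I-\Psi_t)\tilde x_t)$. Extend the iid projections to nonpositive times. Then

$$P_t\preceq\kappa\sum_{j\ge0}\Phi_{t,j}\Phi_{t,j}^\intercal,\qquad\Phi_{t,j}=A(I-\Psi_{t-1})\cdots A(I-\Psi_{t-j}),\quad\Phi_{t,0}=I.$$

For a unit vector $a$, independence gives $\mathbb E\|\Phi_{t,j}^\intercal a\|^2\le(\rho^2(1-p))^j\le e^{-j/\nu}$.

Let $J=\lceil C\nu\ell\rceil$ and $H_t=\sum_{j<J}\Phi_{t,j}\Phi_{t,j}^\intercal$, so that $I\preceq H_t\preceq JI$. Markov's inequality, applied to the total trace of the omitted terms, gives $P_t\preceq2\kappa H_t$ for all $t\le T$. Also $\|H_ta\|\le\sum_j\|\Phi_{t,j}^\intercal a\|$, so $\mathbb EH_t^2\preceq9\nu^2I$.

We use the matrix Chernoff inequality [18, Theorem 1.1]. For independent $n\times n$ matrices $0\preceq Y_i\preceq bI$ and $x\ge\mu\ge\|\sum\mathbb EY_i\|_2$, it states that

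$$\mathbb P\Big(\Big\|\sum Y_i\Big\|_2\ge x\Big)\le n(e\mu/x)^{x/b}.$$

The $H_t$ in each residue class modulo $J$ are independent. A union bound over the classes gives

$$\Big\|\sum_{t\le T}H_t^2\Big\|_2\lesssim T\nu^2+J^3\ell\lesssim T\nu^2 .$$

The last step uses $T/\nu\ge\max(n,T/n)\ge(nT)^{1/3}\gtrsim\ell^4$.

For a sequence, write $|b_t|_{\mathcal T}=(\sum_{t\in\mathcal T}b_t^2)^{1/2}$. Since $(a^\intercal H_ta)^2\le a^\intercal H_t^2a$ for unit $a$, and $A$ is a contraction,

$$\max_t\|R_t\|_2\lesssim\nu\ell,\qquad\sup_{\|a\|=1}|a^\intercal R_ta|_{\mathcal T}\lesssim\nu\sqrt T . \tag{11}$$

The range of $R_t-2Q$ lies in the fixed range of $A$. Summing (11) over an orthonormal basis of that range gives

$$\max_t\operatorname{tr}R_t\lesssim\ell(n+r\nu),\qquad|\operatorname{tr}R_t|_{\mathcal T}\lesssim(n+r\nu)\sqrt T. \tag{12}$$

In (S), the triangle inequality and (11) give $|a^\intercal\operatorname{diag}(R_t)a|_{\mathcal T}\lesssim\nu\sqrt T$. Also $\operatorname{tr}D_t\le2\operatorname{tr}(R_t)/p$ and $d=(n+r\nu)/\nu$. The left side of (10) is thus $\lesssim T\nu^2/p^2=Tn\Xi^2/d$. The event $\mathcal E$ follows from (11), because $\nu\le p^2\Xi^2$.

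**A second predictor for (C).** Let $r'=\max(r,m)$, and let $U$ have $r'$ orthonormal columns whose span contains the range of $A$. Put

$$\theta=r'/n,\quad B_t=U^\intercal\Psi_tU,\quad N_t=\theta(B_t+\theta I)^{-1},\quad F_t=U(B_t+\theta I)^{-1}U^\intercal\Psi_t .$$

Use $\tilde x_1=0$ and $\tilde x_{t+1}=A(\tilde x_t+F_t(z_t-\Psi_t\tilde x_t))$. The error is $x_t-\tilde x_t=U\xi_t+w_{t-1}$, where $\xi_1=0$ and

$$\xi_{t+1}=U^\intercal AUN_t\xi_t+U^\intercal A(I-F_t)w_{t-1}. \tag{13}$$

As $\operatorname{rank}B_t\le m$, we have $\|F_t\|_F^2=\operatorname{tr}(B_t(B_t+\theta I)^{-2})\le m/(4\theta)$. Given the projections, the last term of (13) therefore has mean square at most $b=\kappa(2r+m/(2\theta))$.

We have $\mathbb E\operatorname{tr}B_t=m\theta$, and (8) gives $\mathbb E\operatorname{tr}B_t^2=\alpha r'+\beta r'^2\le3m\theta^2$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{tr}(I-N_t)\ge\frac{(\mathbb E\operatorname{tr}B_t)^2}{\mathbb E\operatorname{tr}(B_t^2+\theta B_t)}\ge\frac m4 .$$

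Rotation invariance now yields $\mathbb EN_t^2\preceq\mathbb EN_t\preceq(1-\gamma)I$ with $\gamma=m/(4r')$.

Unroll (13). The mean square of $\xi_t$ given the projections is a sum of terms $Y_j\in[0,b]$, $j\ge0$, with $\mathbb EY_j\le b(1-\gamma)^j$. For $q\ge1$, its $L^q$ norm is at most $b\sum_j(1-\gamma)^{j/q}\le bq/\gamma$. Hence

$$\|\operatorname{tr}R_t\|_{L^q}\lesssim q(n+r^2/m).$$

Apply Markov's inequality with $q=2$ and with $q=C\ell$, and combine with (12). Since $n+\min(r\nu,r^2/m)=m\Xi$,

$$|\operatorname{tr}R_t|_{\mathcal T}\lesssim m\Xi\sqrt T,\qquad\max_t\operatorname{tr}R_t\lesssim\ell m\Xi .$$

Together with (11), this proves (10).

For a uniform unit vector $a$ and fixed $R\succeq0$, spherical concentration gives $a^\intercal Ra\lesssim(\operatorname{tr}R+x\|R\|_2)/n$ with probability at least $1-2e^{-x}$. Write $\Psi=M^\intercal M$ with $M$ a uniform orthonormal frame. Apply this bound to $a=M^\intercal y$, for $y$ in a $1/2$-net of the unit sphere of $\mathbf R^m$ with at most $5^m$ points. Both $\Psi_t$ and $\Psi_{t+1}$ are independent of $R_t$. So, for all $t\in\mathcal T$ and $\Psi\in\{\Psi_t,\Psi_{t+1}\}$,

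$$\|\Psi R_t\Psi\|_2\lesssim\frac{\operatorname{tr}R_t+(m+\ell)\|R_t\|_2}n\lesssim\ell p\Xi+\ell^2\lesssim\ell^2p^2\Xi^2.$$

The norm of a covariance matrix with two diagonal blocks is at most the sum of their norms. Thus $\mathcal E$ holds. ∎

## Appendix B: Proof of Lemma 3

Let $X_t$ denote either $\mathcal L(u_tu_t^\intercal)-P_t$ or $p^{-2}v_tu_t^\intercal-AP_t$. In both cases $\mathbb E[X_t\mid\mathcal F_{t-1}]=0$.

**Variance.** We claim that

$$\mathbb E[(a^\intercal X_tb)^2\mid\mathcal F_{t-1}]\lesssim(a^\intercal D_ta)(b^\intercal D_tb). \tag{14}$$

For a fixed vector $g$, define

$$q_a(g)=(a^\intercal g)^2+\begin{cases}\|a\|^2\|g\|^2/m&\text{in (C)},\\ \sum_ia_i^2g_i^2/p&\text{in (S)}.\end{cases}$$

Then $a^\intercal D_ta=\mathbb E[q_a(e_t)+q_a(f_t)\mid\mathcal F_{t-1}]$. A nonnegative quadratic form $q$ in a centered Gaussian vector satisfies $\mathbb Eq^2\le3(\mathbb Eq)^2$. By Cauchy–Schwarz and the independence of the two projections, (14) follows from

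$$\mathbb E(a^\intercal\Psi g)^2\le2p^2q_a(g),\qquad\mathbb E\big(a^\intercal\mathcal L(\Psi gg^\intercal\Psi)b\big)^2\lesssim q_a(g)q_b(g). \tag{15}$$

The first inequality follows from (8) in (C). In (S), its left side equals $p_2(a^\intercal g)^2+(p-p_2)\sum_ia_i^2g_i^2$.

For the second inequality in (C), write $\Psi g=\eta g+\sqrt{\eta(1-\eta)}\,\|g\|\xi$, as in [1], [12]. Here $\eta\sim\operatorname{Beta}(m/2,(n-m)/2)$, with $\eta=1$ if $m=n$, and $\xi$ is an independent uniform unit vector orthogonal to $g$. Since $\mathbb E\eta^j\lesssim p^j$ for $j\le4$, we get $\mathbb E(a^\intercal\Psi g)^4\lesssim p^4q_a(g)^2$. This controls the first term of $\mathcal L$. The trace term is at most $\eta\|g\|^2\|a\|\|b\|/(np^2)$ in absolute value, so its $L^2$ norm is $\lesssim\sqrt{q_aq_b}$.

In (S), let $I_i$ indicate that coordinate $i$ is kept. Put $\tilde a_i=a_ig_i$ and $\tilde b_i=b_ig_i$. Let $h_{ij}=(\tilde a_i\tilde b_j+\tilde a_j\tilde b_i)/2$ for $i\ne j$, and $h_{ii}=0$. Then

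$$a^\intercal\mathcal L(\Psi gg^\intercal\Psi)b=p_2^{-1}\sum_{i,j}h_{ij}I_iI_j+p^{-1}\sum_i\tilde a_i\tilde b_iI_i.$$

The last term is at most $\|\tilde a\|\|\tilde b\|/p\le\sqrt{q_aq_b}$ in absolute value. Since $q_a=(\sum_i\tilde a_i)^2+\|\tilde a\|^2/p$, Cauchy–Schwarz gives

$$\Gamma_1:=\Big(\sum_{i,j}h_{ij}\Big)^2\le q_aq_b,\qquad\Gamma_2:=\sum_i\Big(\sum_jh_{ij}\Big)^2\lesssim p\,q_aq_b,\qquad\Gamma_3:=\sum_{i,j}h_{ij}^2\le p^2q_aq_b .$$

Let $p_j\le p^j$ be the probability that $j$ given coordinates are kept. Grouping terms by the number of distinct indices,

$$\mathbb E\Big(\sum_{i,j}h_{ij}I_iI_j\Big)^2=p_4(\Gamma_1-4\Gamma_2+2\Gamma_3)+4p_3(\Gamma_2-\Gamma_3)+2p_2\Gamma_3\lesssim p^4q_aq_b.$$

This proves (15) and (14).

**Exponential moment.** Given $\mathcal G_t$, the variable $Y=a^\intercal X_tb$ is a Gaussian polynomial of degree at most two. By (9), its conditional $L^2$ norm on $\mathcal E_t$ is $\lesssim\sigma^2\|a\|\|b\|/p^2$. Gaussian hypercontractivity states that $\|Y\|_{L^j}\le(j-1)\|Y\|_{L^2}$ for such polynomials and $j\ge2$. Expanding the exponential shows that, if

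$$0\le\lambda\|a\|\|b\|\le cp^2/\sigma^2, \tag{16}$$

then $\mathbb E[e^{\lambda Y}\mid\mathcal G_t]\le\mathbb E[1+\lambda Y+C\lambda^2Y^2\mid\mathcal G_t]$ on $\mathcal E_t$.

Now condition on $\mathcal F_{t-1}$, and write $\pi=\mathbb P(\mathcal E_t^c)$ and $v=\mathbb EY^2$. Since $Y$ is centered,

$$\lambda\,\mathbb E[Y\mathbf 1_{\mathcal E_t}]\le\lambda\sqrt{v\pi}\le\pi+\lambda^2v/4.$$

Therefore $\mathbb E[e^{\lambda Y}\mathbf 1_{\mathcal E_t}]\le1+C\lambda^2v$. Put $X=\sum_{t\in\mathcal T}X_t$ and $V(a,b)=\sum_{t\in\mathcal T}(a^\intercal D_ta)(b^\intercal D_tb)$. Iterating and using (14), we obtain under (16)

$$\mathbb E\big[\mathbf 1_{\mathcal E}\exp\big(\lambda a^\intercal Xb-C\lambda^2V(a,b)\big)\big]\le1 . \tag{17}$$

**Uniformity in $a,b$.** Note that $1\le d\le2n$. Take

$$\lambda=cd\min\Big\{\frac1{\Xi\sqrt{nT}},\ \frac{p^2}{n\sigma^2}\Big\}.$$

Then (16) holds whenever $\|a\|^2,\|b\|^2\le8n/d$. Integrate the random variable in (17) over this region against $\mathcal N(0,I/d)^{\otimes2}$. With probability at least $0.99$, the integral is at most $100$.

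For a unit vector $a_0$, condition $\mathcal N(a_0,I/d)$ on $\|a-a_0\|^2\le2n/d$, an event of probability at least $1/2$. The resulting law is supported in $\|a\|^2\le8n/d$. It has mean $a_0$, covariance at most $2I/d$, and KL divergence at most $d/2+\log2$ from $\mathcal N(0,I/d)$. Do the same for a unit vector $b_0$.

Apply the inequality $\mathbb E_{\mu}F\le D_{KL}(\mu\|\mu_0)+\log\int_{\operatorname{supp}\mu}e^F\,d\mu_0$ to the product of these two laws. On $\mathcal E$ and (10), it gives

$$\lambda a_0^\intercal Xb_0\lesssim\lambda^2Tn\Xi^2/d+d$$

simultaneously for all unit $a_0,b_0$. Hence $\|X\|_2\lesssim\Xi\sqrt{nT}+n\sigma^2/p^2$. Divide by $|\mathcal T|\ge T/3$ and take a union bound over the two choices of $X_t$. ∎

## Appendix C: Proof of Lemma 4

All sums are over $\mathcal T$. Write $y_t=(u_t,v_t)\in\mathbf R^{2n}$ and $(u_t^\vartheta,v_t^\vartheta)=y_t+\delta_t^\vartheta$. The vector $\delta_t^\vartheta$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the vector $y_t$ is centered Gaussian, with covariance at most $\sigma^2I$ on $\mathcal E_t$.

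Fix $\vartheta$ and a contraction $Z$. Iterating the Gaussian moment generating function at parameter $1/(2\sigma^2)$ shows that

$$\sum\delta_t^{\vartheta\intercal}Zy_t\le\frac14\sum\|\delta_t^\vartheta\|^2+2\sigma^2x \tag{18}$$

holds on $\mathcal E$, outside an event of probability $e^{-x}$.

Let $\mathcal Z$ be a $1/4$-net, in operator norm, of the $2n\times2r$ contractions, with $|\mathcal Z|\le9^{4nr}$. Take $x=Cnr_*\ell$. Outside an event of probability $0.01$, (18) holds on $\mathcal E$ for every $\vartheta\in\Theta$, for $Z=-I$, and for every $Z=Z_1Z_2^\intercal$ with $Z_1,Z_2\in\mathcal Z$.

Put $\delta_t=\delta_t^{\hat\vartheta}$. The definition of $\hat\vartheta$ gives $\sum\|\delta_t\|^2\le-2\sum\delta_t^\intercal y_t$. By (18) with $Z=-I$, it follows that $\sum\|\delta_t\|^2\le8\sigma^2x$.

The norm $\|Y\|_{(2r)}$ is the maximum of $\operatorname{tr}(Z_1^\intercal YZ_2)$ over $2n\times2r$ contractions. This is at most twice the maximum over $\mathcal Z^2$. So (18) gives $\|\sum\delta_ty_t^\intercal\|_{(2r)}\le8\sigma^2x$, and

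$$\Big\|\sum\big((y_t+\delta_t)(y_t+\delta_t)^\intercal-y_ty_t^\intercal\big)\Big\|_{(2r)}\le24\sigma^2x .$$

Passing to an $n\times n$ block cannot increase this norm. By (9),

$$\|S_j^{\hat\vartheta}-S_j\|_{(2r)}\lesssim\frac{\sigma^2x}{p^2T}\lesssim\zeta .\qquad∎$$
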